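# Counting Disputed Entries: A Short Proof of the Expected-Improvement Bound for Shortest Edit Path Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest edit path (SEP) crossover recombines two neural architectures after aligning their graphs. Its main guarantee, due to Qiu and Miikkulainen (2023), is a lower bound on the expected improvement of an offspring over its parent. This paper proves the bound in one paragraph, without lemmas, by counting errors only where the parents disagree. The bound is unchanged and all parameter values are covered. Like the original proof, this one uses the premise that realigning the offspring with the optimum does not increase the number of edge errors. The original proof treats this premise as automatic. A three-vertex example shows that it is not, and that the theorem as printed is false without it. The premise is therefore stated as a hypothesis. The same count also gives bounds that hold without it.

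## 1. Introduction

Evolutionary neural architecture search (NAS) improves a population of computation graphs by mutation and crossover. A graph has many adjacency matrices, so mixing two matrices entry by entry can destroy structure that the parents share. The SEP crossover of Qiu and Miikkulainen (2023), cited below as QM, addresses this *permutation problem* by first aligning the parents according to graph edit distance (GED). Their Theorem 4.11 bounds the expected reduction in edge errors from below, and their theoretical comparisons with other search methods rest on it.

The published derivation uses a lemma on permutation invariance, a lemma on the entries common to three matrices, and a count of the errors that survive crossover. It also leaves two steps unjustified. A random count is replaced by its mean inside a nonlinear function, and realigning the offspring with the optimum is assumed never to add edge errors.

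This paper first gives a direct proof. The gain is written as the difference of two independent counts, and the bound follows in one line. Neither lemma is needed, and the first gap disappears. Second, the remaining gap is shown to be impossible to close: with the printed definitions, there is an instance whose expected improvement is at most $5/24$, while the claimed bound is $1/4$. Thus the printed statement has no proof, and what is proved here is that statement with its implicit premise made explicit. Third, the premise is verified in several settings, and bounds are derived that do not require it.

## 2. Related Work

**SEP crossover.** The model and the bound are those of QM, whose proof is the closest earlier work. It already contains the observation that the offspring makes a binomial number of errors where the parents differ. No other proof of the bound, and no earlier correction, is known to the present author.

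**Alignment before crossover.** Yoon et al. (2009, Definition 9) described graph matching followed by crossover of adjacency matrices as an instance of quotient geometric crossover. They showed that the offspring lies between its parents in the quotient metric. The present question concerns its distance to a third graph.

**Uniform crossover.** After alignment, the operator is uniform crossover (Syswerda, 1989). The view that it keeps the shared bits and resamples the others goes back to Radcliffe (1991). Counting correct bits on the differing positions is standard in runtime analysis (Kötzing et al., 2011; Sudholt, 2017, proof of Theorem 4). The proof below combines this count with the usual supporting-line proof of Jensen's inequality. Neither tool is new.

## 3. The Shortest Edit Path Crossover

This section recalls the matrix model in which QM state their theorem (their Definitions 4.1–4.4 and 4.6, and Remark 4.5).

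**Definition 3.1 (Attributed adjacency matrix).** A directed graph with vertex attributes is represented by an $n\times n$ matrix $A$. The entry $A_{ii}$ is the attribute of vertex $i$. For $i\ne j$, the entry $A_{ij}\in\{0,1\}$ indicates the edge $i\to j$. Smaller graphs are padded with isolated vertices of attribute $0$. A *reordering* of $A$ is a matrix $PAP^\top$, where $P$ is a permutation matrix.

**Definition 3.2 (Graph edit distance).** Let $d_v(A,A')$ and $d_e(A,A')$ count the diagonal and the off-diagonal positions where two matrices differ, and let $d=d_v+d_e$. The *alignment* $A'_{\to A}$ is a reordering of $A'$ that minimizes $d(A,\cdot)$. The minimum is $\mathrm{GED}(A,A')$.

**Definition 3.3 (SEP crossover).** Let $X$ be the first parent and let $Y$ be the second parent aligned to $X$. The offspring $Z$ takes each entry from $X$ or $Y$ by a fair coin toss. The tosses are independent of each other and of the parents. An off-diagonal position is *disputed* if $X$ and $Y$ differ there.

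## 4. Theoretical Analysis

Section 4.1 states the bound, and Section 4.2 examines its premise. Section 4.3 compares the new proof with the original, and Section 4.4 treats inexact alignment of the parents. Proofs are given in Appendix A.1, and the counterexample in Appendix A.2.

### 4.1. Expected Improvement with Crossover

Let $O$ be the optimal architecture, written in a vertex order for which $d(O,X)=\mathrm{GED}(O,X)$. This includes the convention of QM, who reorder $X$ to match $O$. The matrices $O$ and $X$ are fixed, and $Y$ is random with a prescribed number $b$ of disputed positions. Put

$$a=d_e(O,X),\qquad b=d_e(X,Y),\qquad n_{se}=\max(n(n-1)-a-b,\,0),$$

$$m=n(n-1)-n_{se},\qquad \mu=\frac{ab}{m},$$

with $\mu=0$ if $m=0$. Write $x^+=\max(x,0)$, and let $\mathcal B(k,0.5)$ denote the number of heads in $k$ fair tosses.

**Definition 4.1 (Expected improvement).** If the offspring is compared with $O$ through a reordering $Z'$ of $Z$, the expected improvement is $\mathbb E\,(a-d_e(O,Z'))^+$. QM take $Z'=Z_{\to O}$.

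The next assumption is their Assumption 4.10, in the off-diagonal form in which their proof applies it.

**Assumption 4.2 (Uniform distribution of differences).** There are $n_{se}$ fixed off-diagonal positions at which $O$, $X$ and $Y$ agree. Each of the other $m$ off-diagonal positions is disputed with probability $b/m$.

**Theorem 4.3 (Expected improvement of SEP crossover).** *Suppose Assumption 4.2 holds. Let $Z'$ be a reordering of $Z$, chosen by any rule for which*

$$d_e(O,Z')\le d_e(O,Z).\tag{R}$$

*Then*

$$\mathbb E\,\bigl(a-d_e(O,Z')\bigr)^+\ \ge\ \mathbb E\left(\frac{ab}{n(n-1)-n_{se}}-\mathcal B(b,0.5)\right)^{+}=:\mathrm{LBEI}(a,b).\tag{1}$$

For $Z'=Z_{\to O}$, inequality (1) is Theorem 4.11 of QM, and (R) is exactly the inequality that their proof invokes as a fact.

The two terms of the bound have a simple meaning. Crossover erases the disputed entries of $X$, which removes $\mu$ errors on average. It then refills them with fair bits, which adds $\mathcal B(b,0.5)$ errors regardless of what was erased.

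### 4.2. Effect of Realigning the Offspring

The alignment $Z_{\to O}$ minimizes $d_v+d_e$, so it may accept more edge errors in exchange for fewer attribute errors. The following settings rule out this exchange.

**Corollary 4.4 (Harmless realignment).** *Under Assumption 4.2, inequality (1) holds in each of these cases:*

1. *$Z'=Z$, or $Z'$ minimizes $d_e(O,\cdot)$ among the reorderings of $Z$;*
2. *$Z'=Z_{\to O}$ and the diagonal of $O$ is constant;*
3. *$Z'=Z_{\to O}$ and $d_v(O,X)+d_v(X,Y)\le1$.*

The first case places no restriction on the graphs. If topological similarity is measured by the least possible number of edge errors, the bound of QM holds in full. With the printed measure, it can fail.

**Theorem 4.5 (Failure without the premise).** *There is an instance satisfying Assumption 4.2, with $n=3$ and $a=b=1$, for which*

$$\mathbb E\,\bigl(a-d_e(O,Z_{\to O})\bigr)^+\le\frac5{24}<\frac14=\mathrm{LBEI}(1,1).$$

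*All its graphs are acyclic, none has a padding vertex, and the conclusion does not depend on how ties between alignments are broken.*

A guarantee for the printed measure is recovered by charging for attribute differences. The same argument bounds the improvement in GED itself.

**Theorem 4.6 (Bounds without the premise).** *Suppose Assumption 4.2 holds and $g=d(X,Y)$ is prescribed. Let $c=d_v(O,X)$. Then*

$$\mathbb E\,\bigl(\mathrm{GED}(O,X)-\mathrm{GED}(O,Z)\bigr)^+\ge\mathbb E\,\bigl(\mu-\mathcal B(g,0.5)\bigr)^+,$$

$$\mathbb E\,\bigl(a-d_e(O,Z_{\to O})\bigr)^+\ge\mathbb E\,\bigl(\mu-c-\mathcal B(g,0.5)\bigr)^+.$$

When the aligned parents have the same attributes, $g=b$ and the first lower bound is $\mathrm{LBEI}(a,b)$.

### 4.3. Comparison with the Original Proof

Both proofs use the binomial count and (R). The other parts of the original derivation are removed as follows.

- **Permutation invariance (QM, Lemma A.1).** This lemma justifies moving the parents into the vertex order of the optimum. Here the optimum is written in the order of the first parent, so crossover is analyzed on the matrices it actually receives.
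- **Common entries (QM, Lemma A.3).** The number $n_{se}$ enters only through the probability $b/m$ in the assumption. No estimate involving three matrices is used.
- **Surviving errors.** Errors outside the disputed positions cancel between parent and offspring, so they are never counted. QM count them and write $d_e(O,Z)=a(1-b/m)+\mathcal B(b,0.5)$. This cannot be an identity, since its right side is not an integer when $a=b=1$. The exact identity (2) below takes its place.

### 4.4. Effect of Errors during GED Calculation

The proof of Theorem 4.3 never uses that the parents are optimally aligned. It therefore covers approximate GED calculations as well.

**Corollary 4.7 (Inexact alignment).** *Suppose an approximate alignment leaves $k$ disputed positions with probability $1-\theta$, and $k+1$ with probability $\theta$. If Assumption 4.2 holds conditionally on each value and $Z'$ satisfies (R), the expected improvement is at least*

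$$(1-\theta)\,\mathrm{LBEI}(a,k)+\theta\,\mathrm{LBEI}(a,k+1).$$

Taking $k$ and $\theta$ to be the integer and fractional parts of $(1+\epsilon)b$ gives the expression in Corollary 4.18 of QM for error ratio $\epsilon$.

## 5. Discussion and Future Work

Uniformity is used only to compute the mean number of parental errors that are disputed. For any other distribution of the $b$ disputed positions, the same proof gives (1) with that mean in place of $\mu$. On a benchmark with a known optimum, this single number could be measured directly.

The counterexample arises because the offspring is aligned by one distance and scored by another. It has no bearing on the experiments of QM. Their proofs for standard crossover and mutation also invoke (R), and aligning by $d_e$ justifies that step there too. It remains open how much realignment costs in practical search spaces.

## 6. Conclusion

The expected-improvement bound for SEP crossover follows from two independent counts on the disputed entries. It holds for all parameter values whenever realignment does not increase the number of edge errors. This premise of the original proof cannot be dropped from the statement.

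## References

Kötzing, T., Sudholt, D., and Theile, M. How crossover helps in pseudo-Boolean optimization. In *Proceedings of GECCO*, 2011.

Qiu, X. and Miikkulainen, R. Shortest edit path crossover: A theory-driven solution to the permutation problem in evolutionary neural architecture search. In *Proceedings of ICML*, PMLR 202, pp. 28422–28447, 2023. arXiv:2210.14016.

Radcliffe, N. J. Forma analysis and random respectful recombination. In *Proceedings of the 4th International Conference on Genetic Algorithms*, pp. 222–229, 1991.

Sudholt, D. How crossover speeds up building-block assembly in genetic algorithms. *Evolutionary Computation*, 25(2), 2017. arXiv:1403.6600.

Syswerda, G. Uniform crossover in genetic algorithms. In *Proceedings of the 3rd International Conference on Genetic Algorithms*, 1989.

Yoon, Y., Kim, Y.-H., Moraglio, A., and Moon, B.-R. Mathematical interpretation between genotype and phenotype spaces and induced geometric crossovers. arXiv:0907.3202, 2009.

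## A. Appendix

### A.1. Theorems with Proof Details

**Theorem 4.3 (Expected improvement of SEP crossover).** *Under Assumption 4.2 and (R),* $\mathbb E\,(a-d_e(O,Z'))^+\ge\mathbb E\,(\mu-\mathcal B(b,0.5))^+$.

*Proof.* Call an off-diagonal entry *wrong* if it differs from the corresponding entry of $O$. Let $K$ and $B$ be the numbers of wrong entries of $X$ and of $Z$ at the disputed positions. Since $X$ and $Z$ agree at all other off-diagonal positions,

$$a-d_e(O,Z)=K-B.\tag{2}$$

Each of the $a$ wrong entries of $X$ lies outside the $n_{se}$ common positions, so it is disputed with probability $b/m$. Hence $\mathbb EK=\mu$. At a disputed position exactly one parent is wrong. Thus, whatever the parents are, $B$ has the law of $\mathcal B(b,0.5)$, and so $B$ is independent of $K$. By (R), (2) and this independence,

$$\mathbb E\,\bigl(a-d_e(O,Z')\bigr)^+\ \ge\ \mathbb E\bigl[(K-B)\mathbf 1_{B<\mu}\bigr]\ =\ \mathbb E\bigl[(\mu-B)\mathbf 1_{B<\mu}\bigr]\ =\ \mathbb E\,(\mu-B)^+.\qquad\square$$

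This completes the proof of the main bound. The rest of the appendix proves the supplementary statements.

**Corollary 4.4 (Harmless realignment).** *Inequality (1) holds in the three listed cases.*

*Proof.* It suffices to check (R), which is immediate in case 1. In case 2, $d_v(O,\cdot)$ is the same for all reorderings of $Z$, so minimizing $d$ also minimizes $d_e$.

In case 3, note that $d_e(A,A')$ has the parity of the total number of edges in $A$ and $A'$, which reordering preserves. If realignment increased $d_e$, it would therefore increase it by at least $2$. Since it does not increase $d$, it would have to decrease $d_v$ by at least $2$. This is impossible because $d_v(O,Z)\le d_v(O,X)+d_v(X,Y)\le1$. $\square$

**Theorem 4.6 (Bounds without the premise).** *The expected improvements in GED and in $d_e$ are at least $\mathbb E(\mu-s-\mathcal B(g,0.5))^+$, with $s=0$ and $s=c$ respectively.*

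*Proof.* The parents differ at $g-b$ diagonal positions. Let $B'$ count those at which $Z$ inherits from $Y$, and put $T=B+B'$. Whatever the parents are, $T$ has the law of $\mathcal B(g,0.5)$, so it is independent of $K$. From $d_v(O,Z)\le c+B'$ and (2),

$$d_e(O,Z_{\to O})\le\mathrm{GED}(O,Z)\le d(O,Z)\le a+c-K+T.$$

Since $\mathrm{GED}(O,X)=a+c$, the two gains are at least $K-s-T$, with $s=0$ and $s=c$ respectively. Finally,

$$\mathbb E\,(K-s-T)^+\ge\mathbb E\bigl[(K-s-T)\mathbf 1_{T<\mu-s}\bigr]=\mathbb E\,(\mu-s-T)^+.\qquad\square$$

**Corollary 4.7 (Inexact alignment).** *The expected improvement is at least $(1-\theta)\,\mathrm{LBEI}(a,k)+\theta\,\mathrm{LBEI}(a,k+1)$.*

*Proof.* Apply the proof of Theorem 4.3 conditionally on the number of disputed positions, and average. $\square$

### A.2. Example for Demonstrating the Realignment Problem

*Proof of Theorem 4.5.* Let

$$O=\begin{pmatrix}1&1&0\\0&2&1\\0&0&3\end{pmatrix},\qquad X=\begin{pmatrix}2&1&1\\0&3&1\\0&0&3\end{pmatrix}.$$

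Thus $O$ is the path $1\to2\to3$, and $X$ has the additional edge $1\to3$. Choose $i\in\{1,2,3\}$ and $j\in\{2,3\}$ uniformly and independently. Obtain $Y$ from $X$ by setting the attribute of vertex $i$ to $1$ and deleting the edge $1\to j$.

*The alignment of $O$ and $X$ is uniquely optimal.* The given order has $d(O,X)=3$. Every other reordering of $X$ has three edges and lacks $1\to2$ or $2\to3$, so $d_e\ge3$. It also has $d_v\ge1$, because $X$ has no attribute $1$.

*The alignment of $X$ and $Y$ is uniquely optimal.* The given order has $d(X,Y)=2$. Every reordering of $Y$ has $d_e\ge1$ and $d_v\ge1$, because $Y$ has one edge fewer and contains attribute $1$. An optimal reordering must therefore have $d_v=1$ and use only edges of $X$. For $j=3$, the edges of $Y$ form a directed path, and only the identity places them inside $X$. For $j=2$, the only other candidate exchanges vertices $1$ and $2$. It puts an attribute from $\{1,3\}$ at vertex $1$ and one from $\{1,2\}$ at vertex $2$, so $d_v\ge2$.

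*The assumption holds.* Here $a=b=1$, $n_{se}=4$ and $m=2$. The three matrices agree at $(2,1)$, $(2,3)$, $(3,1)$ and $(3,2)$. Each of $(1,2)$ and $(1,3)$ is disputed with probability $1/2$. Hence $\mu=1/2$ and $\mathrm{LBEI}(1,1)=1/4$.

*The bound fails.* The improvement is $1$ if $d_e(O,Z_{\to O})=0$, and $0$ otherwise. An improvement requires the edges of $Z$ to form a directed path. This happens exactly when $j=3$ and $Z$ inherits the deletion, which has probability $1/4$. Given this event, with probability $1/6$ we have $i=3$ and $Z$ inherits the new attribute. In that case

$$Z=\begin{pmatrix}2&1&0\\0&3&1\\0&0&1\end{pmatrix},\qquad Z_{\to O}=\begin{pmatrix}1&0&0\\0&2&1\\1&0&3\end{pmatrix}.$$

To check this alignment, note that the given order has $d(O,Z)=3$. Every other order changes the two-element edge set and so has $d_e\ge2$. The displayed reordering has $d_e=2$ and is the only one with $d_v=0$, so it is the unique minimizer. This offspring therefore gives no improvement, and the expected improvement is at most $\frac14\cdot\frac56=\frac5{24}$. $\square$

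**Remark A.1 (Uniformity over the whole matrix).** Assumption 4.10 of QM is worded for all positions, including the diagonal. In the example it reserves $9-3-2=4$ common positions. The two differences between the parents are uniform over the other five, conditionally on $b=1$.

Dropping this conditioning and averaging both sides of (1) over $b$ does not restore the bound. Choose any of the ten pairs of positions uniformly, again setting attributes to $1$ and deleting edges. Six pairs have $b=1$ and were treated above. The remaining four behave as follows.

- Three pairs have $b=0$. Any other order of $Y$ has $d_v\ge2$ and $d_e>0$, so the given order is uniquely optimal. The offspring has three edges, and both sides of (1) vanish.
- One pair has $b=2$. Every order of $Y$ has $d_e\ge2$, and the only other order with $d_v=0$ has $d_e=4$, so the given order is again uniquely optimal. The offspring is a directed path with probability $1/4$, while $\mathrm{LBEI}(1,2)=1/6$.

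The averaged left side is thus at most $\frac6{10}\cdot\frac5{24}+\frac1{10}\cdot\frac14=\frac3{20}$. The averaged right side is $\frac6{10}\cdot\frac14+\frac1{10}\cdot\frac16=\frac16$, which is larger.
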